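# Layer-wise SGD on Two-Layer Networks Learns Every Junta at Its Leap Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether gradient descent on a standard network can learn sparse functions (juntas) as efficiently as the best algorithm with access to gradients. Joshi, Misiakiewicz and Srebro showed that the cost of learning a junta in dimension $d$ from gradient queries on a loss $\ell$ is $\Theta(d^{k_*})$, for a loss-dependent leap exponent $k_*$. They conjectured that online SGD on a two-layer network has sample complexity $\widetilde\Theta(d^{\max(k_*-1,1)})$, and proved the upper bound for $k_*=1$. We prove the upper bound for every leap, using layer-wise training with a designed, data-independent step-size schedule. The result holds for every junta on the hypercube, for a class of convex analytic losses, and for a fully connected sigmoid network of constant width. It tolerates worst-case gradient errors, and under such errors it is optimal up to logarithmic factors for $k_*\ge2$. With the log-cosh loss and a one-bit encoding of the inputs, the same method recovers the support at the Statistical Query exponent over any product distribution.

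## 1 Introduction

A junta is a target that depends on $P$ unknown coordinates out of $d\gg P$. Abbe et al. (2022, 2023) proposed that the cost of learning it with a neural network is set by its *leap*. This is the largest number of new coordinates that must be found at once when the monomials of the target are learned in the best order. Their main numerical example is

$$y=z_1+z_1\cdots z_5+z_1\cdots z_9+z_1\cdots z_{14}. \tag{1}$$

It has leap $5$. Kernel methods need order $d^{14}$ samples to learn it, while SGD is predicted to need about $d^4$.

Joshi et al. (2024) extended the leap to general losses. They introduced Differentiable Learning Queries ($\mathsf{DLQ}_\ell$), which return the gradient of $\ell$ on an arbitrary model, and proved that their complexity is $\Theta(d^{k_*})$. A query algorithm, however, can test candidate supports one by one. A network has to follow its own trajectory from a dense random initialization. They conjectured that a two-layer network nevertheless learns with $\widetilde\Theta(d^{k-1})$ samples and $\widetilde\Theta(d^k)$ time, where $k=\max(k_*,2)$.

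This rate is known in the special cases of Table 1. We know of no guarantee at this rate for (1), or even for $z_1+z_1z_2z_3z_4$ on the hypercube. Networks built to emulate other algorithms can learn such targets (Abbe and Sandon, 2020; Abbe et al., 2021), and so can standard networks fed with random-walk data (Cornacchia et al., 2026). For Gaussian inputs, general leaps have been treated with population gradient flow (Bietti et al., 2023) and with spectral estimators (Damian et al., 2025).

We obtain the conjectured rate for all juntas:

- *(a)* A sigmoid network of constant width, trained by one-pass layer-wise SGD, recovers the support and reaches small excess risk with $\widetilde O(d^{k-1})$ samples and $\widetilde O(d^k)$ time. Symmetric and other non-generic targets are included. Training uses no projection, clipping, normalization or re-initialization.
- *(b)* The guarantee holds under worst-case gradient errors, where a matching lower bound applies. So for $k_*\ge2$, one trajectory of a two-layer network is as powerful as arbitrary gradient queries, up to logarithmic factors.
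- *(c)* Support recovery extends to arbitrary product distributions. With the log-cosh loss, the exponent is that of unrestricted Statistical Queries ($\mathsf{SQ}$).

| | Inputs | Targets | Training | Samples |
|---|---|---|---|---|
| Abbe et al. (2022); Joshi et al. (2024) | hypercube | leap 1 | layer-wise SGD | $O(d)$ |
| Glasgow (2023) | hypercube | $z_1z_2$ | joint SGD | $\widetilde O(d)$ |
| Kou et al. (2024) | hypercube | $k$-parity | thresholded sign SGD | $\widetilde O(d^{k-1})$ |
| Abbe et al. (2023) | Gaussian | nested monomials | projected layer-wise SGD | $\widetilde O(d^{k-1})$ |
| Theorem 4.1 | hypercube | every junta | layer-wise SGD in cycles | $\widetilde O(d^{k-1})$ |

*Table 1: Guarantees for two-layer networks at the conjectured rate.*

The result concerns SGD with a particular schedule, which has large batches and polynomially large steps. We do not analyze joint training at a constant step size, and we do not prove a lower bound under sampling noise.

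Several ingredients come from earlier work. Random step-size factors and a generic constant in the output are adapted from Joshi et al. (2024). Learning features with a few very large steps follows Barak et al. (2022), Damian et al. (2022) and Dandi et al. (2023). Kou et al. (2024) amplify a parity signal over $O(\log d)$ batches of size $\widetilde O(d^{k-1})$. Training a unit on the residual, freezing it and refitting goes back to Fahlman and Lebiere (1990). The new task is to pass discovered coordinates between neurons, and to cancel the learned part of the target to polynomial precision, with constantly many dense neurons.

## 2 Setting

**Junta problem.** Let $x\sim\mathrm{Unif}(\{\pm1\}^d)$, and let $s$ be an unknown sequence of $P$ distinct coordinates, with underlying set $S_*$. The label $y$ is drawn from a link distribution $\mu(\cdot\mid z)$, where $z=(x_{s(1)},\dots,x_{s(P)})$. Both $P$ and $\mu$ are fixed as $d\to\infty$. We write $\chi_S(z)=\prod_{i\in S}z_i$.

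**Loss.** Primes denote derivatives in the first argument.

**Assumption 2.1.** The loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R_{\ge0}$ satisfies $\mathbb E\,\ell(0,y)<\infty$ and $0\le\ell''\le K$. Each $\ell'(\cdot,y)$ extends holomorphically to the strip $|\mathrm{Im}\,u|<1/K$, where $|\ell'(u,y)|\le K(1+|u|)$.

Examples are the logistic loss and, for bounded labels, the squared loss and $\log\cosh(u-y)$.

**Leap exponent.** A nonempty $S\subseteq[P]$ is *detectable* if $\mathbb E[\ell'(u,y)\chi_S(z)]\ne0$ for some $u\in\mathbb R$. The exponent $k_*$ is the least integer such that

$$\text{for every }U\subsetneq[P]\text{ there is a detectable }S\text{ with }1\le|S\setminus U|\le k_*. \tag{2}$$

This is $\mathsf{Leap}_{\mathsf{DLQ}_\ell}(\mu)$ of Joshi et al. (2024), who define it through sequences of detectable sets covering $[P]$. Such a sequence gives (2) by taking its first set not contained in $U$, and (2) builds a sequence greedily. We assume $k_*<\infty$, since otherwise gradient queries cannot identify the support. Throughout, $k=\max(k_*,2)$.

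**Gradient queries.** A $\mathsf{DLQ}_\ell$ query is a function $\phi(y,x)=\psi(x)\,\ell'(u(x),y)$, such as one coordinate of the loss gradient of a model. A response is valid at tolerance $\tau$ if it lies within $\tau\|\phi\|_{L^2(\mathcal D_0)}$ of $\mathbb E\phi$. Here $\mathcal D_0$ is the product of the marginals of $y$ and $x$. The cost of $q$ queries is $q/\tau^2$.

**Training loss.** We add a small penalty on the output:

$$L(u,y)=\ell(u,y)+\tfrac\lambda2(u-\bar c)^2,\qquad(\lambda,\bar c)\in(0,1)^2.$$

The losses $L$ and $\ell$ have the same detectable sets. For $U\subseteq[P]$, let $f_U$ be the unique minimizer of $\mathbb E\,L(f,y)$ among functions of $z_U$.

## 3 Layer-wise SGD on a Two-Layer Network

We train

$$f_{\mathsf{NN}}(x)=c+\sum_{j\in[M]}a_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad\sigma(t)=\frac1{1+e^{-t}}.$$

The hyperparameters are expressed through

$$\Lambda=\log d,\quad\delta=\Lambda^{-9P},\quad J=\delta^{-100P},\quad\alpha=\Lambda^{-4},$$

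$$\gamma=J^{3P}d^{(k-2)/2},\quad\tau=J^{-3P-2}d^{-(k-1)/2},\quad D=d^{k+1}.$$

**Initialization.** Set $c=0$ and $a_j=1$. Draw the $w_{ji}$ independently and uniformly from $[-\Lambda^{-3}d^{-1/2},\Lambda^{-3}d^{-1/2}]$. Each neuron has a *level* $l\in[2P]$ and initial bias $-l\log D$. For $r\in[P]$, level $2r-1$ holds one neuron, called a *scout*, and level $2r$ holds $M_r$ neurons.

**Updates.** Each step uses a fresh batch of $B=\lceil\Lambda^2/\tau^2\rceil$ samples. Let $\widehat\partial_p$ be the batch average of the derivative of $L(f_{\mathsf{NN}}(x),y)$ in the parameter $p$. Then

$$w_{ji}\leftarrow w_{ji}-\kappa\,(\eta^w\widehat\partial_{w_{ji}}+\alpha w_{ji}),\qquad b_j\leftarrow b_j-\kappa\,\eta^w\widehat\partial_{b_j},$$

$$a_j\leftarrow a_j-\kappa\,\eta^a\widehat\partial_{a_j},\qquad c\leftarrow c-\kappa\,\eta^a\widehat\partial_c.$$

The factor $\kappa\sim\mathrm{Unif}[0,1]$ is drawn independently for each parameter at each step. The step sizes $\eta^w$ and $\eta^a$ are shared by all neurons.

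**Schedule.** Training begins with one Fit phase. Cycle $r=1,\dots,P$ then has four phases. A step size that is not listed is zero.

1. **Search:** $\lceil\Lambda\rceil$ steps with $\eta^w=\gamma J^\zeta D^{2r-1}$, where $\zeta\sim\mathrm{Unif}[0,1]$ is redrawn at each step.
2. **Shake:** two steps with $\eta^a=1$.
3. **Copy:** one step with $\eta^w=D^{2r+1}/\Lambda$.
4. **Fit:** $\lceil\Lambda^2\rceil$ steps with $\eta^a=1/((K+1)(M+1))$.

At the end of cycle $r$, let

$$\hat S=\{i\in[d]:|w_{ji}|\ge\Lambda^{-3/2}\|(b_j,w_j)\|_\infty\text{ for some neuron }j\text{ of level }2r\}.$$

Training stops when $|\hat S|=P$. The variables $\kappa$ and $\zeta$ of a step are drawn after its gradient has been computed.

## 4 Main Result: SGD Attains the Leap Exponent

**Theorem 4.1.** *Let $\ell$ satisfy Assumption 2.1 and let $\mu$ have $k_*<\infty$. For almost every $(\lambda,\bar c)$ there are $M_1,\dots,M_P$, independent of $d$, such that for all large $d$ and every $s$, the following hold with probability at least $9/10$.*

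*(a) There are sets $\emptyset\subsetneq U_1\subsetneq U_2\subsetneq\cdots\subseteq[P]$ such that $\|f_{\mathsf{NN}}-f_{U_r}\|_{L^2}\le2\Lambda\tau$ at the end of cycle $r$.*

*(b) Training stops within $P$ cycles, with $\hat S=S_*$ and $\|f_{\mathsf{NN}}-f_{[P]}\|_{L^2}\le2\Lambda\tau=o(1)$.*

*The run uses $d^{k-1}(\log d)^{O(P^3)}$ samples and $d^k(\log d)^{O(P^3)}$ operations. The conclusions also hold if each $\widehat\partial_p$ is replaced by an arbitrary valid response at tolerance $\tau$. For the squared loss one may take $\lambda=0$.*

**Remark 4.2.** Let $\mathcal R(f)=\mathbb E\,\ell(f(x),y)$. For every $h$, we have $\mathcal R(f_{[P]})\le\mathcal R(h)+\frac\lambda2\mathbb E(h-\bar c)^2$. So for any $\varepsilon>0$, a small enough constant $\lambda$ makes the final excess $\ell$-risk at most $\varepsilon$ for large $d$. The schedule depends on $\mu$ only through $P$, $k$ and the width.

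The matching lower bound is that of Joshi et al. (2024, Theorem 5.1). We state it for randomized algorithms and include their argument in Appendix C.

**Proposition 4.3.** *There is $c_0>0$ such that, for large $d$, the following holds. Suppose a randomized algorithm makes $q$ queries to $\mathsf{DLQ}_L$ at some tolerance $\tau'$, and outputs $S_*$ with probability at least $1/2$ for every $s$ and all valid responses. Then $q/\tau'^2\ge c_0d^{k_*}$.*

Our schedule makes $O(d\log^2d)$ queries at tolerance $\tau$, so its cost is $\widetilde O(d^k)$. For $k_*\ge2$, no architecture or schedule can improve the exponent under worst-case errors.

Now let the coordinates be i.i.d. from any law $\mu_x$ on a Polish space. Following Joshi et al. (2024), detectability is defined with $\chi_S$ replaced by $\prod_{i\in S}T_i(z_i)$, for some centered $T_i\in L^2(\mu_x)$. The $\mathsf{SQ}$-leap also allows any $T\in L^2$ of the label in place of $\ell'(u,\cdot)$.

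**Corollary 4.4.** *Consider a junta problem over any product distribution, with $\ell$ satisfying Assumption 2.1 and $k_*<\infty$. There is a random encoding of each coordinate as one bit, independent of $s$, after which the algorithm recovers $S_*$ with probability at least $9/10$ from $\widetilde O(d^{k-1})$ samples. If the labels are mapped into $[0,1]$ by a Borel injection and $\ell(u,y)=\log\cosh(u-y)$, then $k_*$ is the $\mathsf{SQ}$-leap.*

**Why refit between leaps?** In the usual layer-wise analysis, each neuron ascends a fixed correlation $\mathbb E[\rho(z)\sigma(\langle w,x\rangle+b)]$. Since $x_i^2=1$, all diagonal entries of its Hessian in $w$ are equal. Take $\rho=z_1+z_1z_2z_3z_4$. On the axis of $z_1$, the other partial derivatives and all off-diagonal Hessian entries vanish. Hence, for any smooth activation, a nondegenerate local maximum on this axis is a strict local maximum in $\mathbb R^d$. The part of the target that is already learned can trap the neuron, so we remove it from the residual.

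**Proof outline.** Suppose the network equals $f_U$ up to a very small error. The next scout has weights of size $1/\mathrm{polylog}(d)$ on $U$ and about $d^{-1/2}$ elsewhere. Its gradient on some new coordinates is then about $d^{-(k-1)/2}$ or larger, which the batch can resolve.

Search amplifies this signal until one step saturates the scout. It then computes a halfspace of $z$, up to an error smaller than any power of $1/d$. Shake moves the output to a generic point, where the residual is linearly correlated with every coordinate found so far. Copy uses these correlations to create halfspaces that span all functions of those coordinates, and to prepare the next scout. Fit then removes the learned part again. The full proof is in Appendices A and B.

## 5 Conclusion and Outlook

For $k_*\ge2$, the gradient query complexity of every junta is attained, up to logarithmic factors, by gradient descent on a fixed two-layer architecture. This gives the upper bound in the conjecture of Joshi et al. (2024) for layer-wise training.

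**Simpler training.** The proof uses staggered biases and very large steps to activate neurons in turn. It does not show that small constant steps follow the same path. The logarithmic factors are far from the conjectured ones, and the width is not explicit.

**Sampling noise.** Proposition 4.3 concerns worst-case errors. Sampled gradients carry more information than their means, so lower bounds for them need other arguments. See Barzilai and Shamir (2026) for results on multi-index models.

## A Preliminaries

**Conventions.** By symmetry, take $s(i)=i$ and write $x=(z,x')$. Put $z_0=1$ and $\bar z=(z_0,\dots,z_P)$. Constants $C$ and $O(\cdot)$ may depend on $\mu$, $L$ and the widths, but not on $d$, which is large.

A quantity is *negligible* if it is smaller than every power of $1/d$. All step sizes are at most polynomial in $d$, so negligible gradients have negligible effect. The run has $O(\Lambda^2)$ steps, so in total weight decay multiplies each weight by $1-O(\Lambda^{-2})$.

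### A.1 The residuals

Let $g(u,z)=\mathbb E[L'(u,y)\mid z]$. It is analytic in $u$, and $g'$ lies between a positive constant and $K+1$. Define

$$\rho_U(z)=-g(f_U(z),z),\qquad\mathcal S_U=\{S\subseteq[P]:\hat\rho_U(S)\ne0\},$$

where $\hat\rho_U(S)=\mathbb E[\rho_U\chi_S]$. Optimality of $f_U$ gives $\mathbb E[\rho_U\mid z_U]=0$. So every $S\in\mathcal S_U$ has an element outside $U$.

**Lemma A.1.** *The following hold for almost every $(\lambda,\bar c)$, and also for the squared loss with $\lambda=0$.*

*(i) For each $U\subsetneq[P]$, some $S\in\mathcal S_U$ has $|S\setminus U|\le k$.*

*(ii) If $h:\{\pm1\}^P\to\{0,1\}$ is a halfspace that depends on $z_i$, then $\mathbb E[g'(0,z)h(z)z_i]\ne0$.*

*Proof.* (i) Take $S$ from (2) and put $V=S\setminus U$. For some value of $z_U$, the analytic function $A(u)=\mathbb E[g(u,z)\chi_V\mid z_U]$ is not identically zero. It does not depend on $(\lambda,\bar c)$, because $V\neq\emptyset$.

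The value $f_U(z_U)$ solves $\mathbb E[\ell'(u,y)\mid z_U]+\lambda u=\lambda\bar c$, so it is injective in $\bar c$. For each $\lambda$, it therefore avoids the zeros of $A$ for all but countably many $\bar c$. Then $\mathbb E[\rho_U\chi_V\mid z_U]\ne0$, so some $S'\in\mathcal S_U$ has $S'\setminus U=V$.

(ii) A halfspace is monotone in each coordinate, so $\mathbb E[hz_i]\ne0$. The expectation in (ii) is affine in $\lambda$ with this slope, and there are finitely many $h$.

For the squared loss, $A$ and $g'$ are nonzero constants, so no penalty is needed. ∎

We fix such a pair $(\lambda,\bar c)$ from now on.

### A.2 Gradient errors

Write the parameters of a neuron of level $l$ as

$$b=-l\log D+\theta_0,\qquad w=(\theta_1,\dots,\theta_P,v),\qquad\theta=(\theta_0,\dots,\theta_P).$$

At a given step, call $x$ *typical* if $|\langle v,x'\rangle|\le\Lambda\|v\|_2$ for every neuron. By Hoeffding's inequality, $x$ is atypical with probability at most $2Me^{-\Lambda^2/2}$.

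Let $\phi=L'(f_{\mathsf{NN}}(x),y)\,\partial_pf_{\mathsf{NN}}(x)$. All we use about the gradient estimates is

$$|\widehat\partial_p-\mathbb E\phi|\le\tau\sup_{y,\ x\text{ typical}}|\phi|+e^{-\Lambda^2/5}\sup_{y,x}|\phi|. \tag{3}$$

Every valid response satisfies (3), since the right side is at least $\tau\|\phi\|_{L^2(\mathcal D_0)}$.

For batch averages, all samples are typical except with negligible probability. Apply Hoeffding's inequality to $\phi\mathbf 1\{x\text{ typical}\}$, conditionally on the past. It shows that (3) holds for all steps and parameters, except with negligible probability. If (3) fails, we replace the estimate by the exact gradient in the analysis. We may therefore assume that (3) always holds, and that $\kappa$ and $\zeta$ are independent of the current estimates and of the past.

### A.3 Dormant and frozen neurons

A neuron is *dormant* if $\|\theta\|_\infty\le1$ and $\|v\|_2\le1/\Lambda$.

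It is *frozen* with *feature* $h:\{\pm1\}^P\to\{0,1\}$ if, on typical inputs, its pre-activation is at least $\Lambda^2$ where $h(z)=1$ and at most $-\Lambda^2$ where $h(z)=0$. We count the constant $h_0=1$ as a feature, with weight $a_0=c$. Let

$$\bar f(z)=\sum_{j=0\text{ or }j\text{ frozen}}a_jh_j(z).$$

The state is *regular* if:

- every neuron is dormant or frozen, and $\|\bar f\|_\infty=O(1)$;
- all $a_j$ are $O(\Lambda^2)$, and dormant neurons have $a_j=1+O(\Lambda^2/D)$.

The *effective step* of a neuron of level $l$ at step $t$ is $\gamma_t=\eta^wD^{-l}$.

**Lemma A.2.** *In a regular state:*

*(i) $\widehat\partial_{a_j}=\mathbb E[g(\bar f,z)h_j]+O(\tau)$ if $j=0$ or $j$ is frozen, and $\widehat\partial_{a_j}=O(1/D)$ if $j$ is dormant.*

*(ii) The estimates for the weights and bias of a frozen neuron are negligible.*

*(iii) The gradient moves each weight and the bias of a dormant neuron by $O(\gamma_t)$. Its update is $\theta^+=\theta+\kappa\circ\Delta$, where*

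$$\Delta_i=\gamma_tG_i-\alpha\theta_i\mathbf 1\{i\ge1\},\qquad G_i=Z\,\partial_iF(\theta)+O(\tau),$$

$$\|v^+\|_2\le(1+2\gamma_t|F(\theta)|)\|v\|_2+C\gamma_t\tau\sqrt d.$$

*Here $F(\theta)=-\mathbb E[g(\bar f,z)e^{\langle\theta,\bar z\rangle}]$ and $Z=\prod_i\cosh v_i\in[1,2]$.*

*Proof.* All the functions $\phi$ are bounded by a power of $\Lambda$. So atypical inputs and the last term of (3) contribute negligibly.

On typical inputs, a frozen neuron has negligible $\sigma-h_j$ and negligible $\sigma'$. For a dormant neuron, both $\sigma$ and $\sigma'$ equal

$$D^{-l}e^{\langle\theta,\bar z\rangle+\langle v,x'\rangle}(1+O(1/D)),$$

and the exponential is $O(1)$. Thus $f_{\mathsf{NN}}=\bar f+O(1/D)$ and $L'=O(1)$ on typical inputs. With (3), this gives (i) and (ii).

For (iii), use that $x'$ is independent of $(y,z)$, that $\mathbb Ee^{\langle v,x'\rangle}=Z$, and that $\Lambda^2/D\le\tau$. This gives $-D^l\widehat\partial_{\theta_i}=G_i$ and

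$$-D^l\widehat\partial_{v_i}=ZF(\theta)\tanh v_i+O(\tau).$$

The bound on $\|v^+\|_2$ follows from $|\tanh v_i|\le|v_i|$. ∎

Since $\eta^a\le1$ and there are $O(\Lambda^2)$ steps, (i) preserves the conditions on the $a_j$. Below we only need to check the first condition of regularity.

**Lemma A.3 (Freezing).** *Suppose a dormant neuron takes a step with $N=\|\Delta\|_\infty\ge\Lambda^4$ and $\|v^+\|_2=O(N\Lambda^{-3})$. With probability $1-O(1/\Lambda)$,*

$$|\langle\kappa\circ\Delta,\bar z\rangle|\ge N/\Lambda\quad\text{for all }z. \tag{4}$$

*On this event the neuron is frozen with feature $\mathbf 1\{\langle\kappa\circ\Delta,\bar z\rangle>0\}$. It keeps this feature as long as the rest of the state is regular.*

*Proof.* For each $z$, the variable $\langle\kappa\circ\Delta,\bar z\rangle$ has density at most $1/N$. This gives (4).

While the neuron is frozen, Lemma A.2(ii) shows that it changes only through weight decay and negligible terms. Its pre-activation on typical inputs is therefore

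$$\langle\kappa\circ\Delta,\bar z\rangle+O(\Lambda)+O(N\Lambda^{-2}).$$

The first error comes from its parameters before the step. The second comes from $v^+$ and weight decay. By (4), the sign is unchanged and the absolute value is at least $N/(2\Lambda)\ge\Lambda^2$. The claim follows by induction on the steps. ∎

### A.4 Anti-concentration

**Lemma A.4.** *Let $X_1,\dots,X_P\in[-1,1]$ be independent, with densities at most $\beta$. Let $Q$ be a multilinear polynomial whose largest coefficient has absolute value $Q_*$. For $\epsilon\le1/2$,*

$$\mathbb P\big(|Q(X)|<\epsilon^PQ_*\big)\le4P\beta\epsilon.$$

*Proof.* Write $Q=Q_0+X_PQ_1$ and $R=\max(|Q_0|,|Q_1|)$. By induction, $R\ge\epsilon^{P-1}Q_*$ except with probability $4(P-1)\beta\epsilon$. If $|Q_1|<R/2$, then $|Q|\ge R/2$. Otherwise, $|Q|<\epsilon R$ confines $X_P$ to an interval of length $4\epsilon$. ∎

## B Proof of Theorem 4.1

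**Neurons that wait.** Consider a neuron of level $2r$ or $2r+1$, with $r\geq1$. Before the Copy step of cycle $r$, all its effective steps are at most $\gamma J/D\le d^{-3+o(1)}$. By Lemma A.2(iii), gradients move each of its hidden parameters by at most $d^{-2}$ in total. So it is dormant until that step, with

$$\|\theta\|_\infty\le2\Lambda^{-3}d^{-1/2},\qquad\|v\|_2\le2\Lambda^{-3}. \tag{5}$$

With probability $1-o(1)$, every scout starts with $|\theta_i|\ge\Lambda^{-7/2}d^{-1/2}$ for all $i\in[P]$. We work on this event.

**The invariant.** A scout is *primed for $U$* if $\|\theta\|_\infty=O(1/\Lambda)$, $\|v\|_2=O(\Lambda^{-3})$, and

$$|\theta_i|\ge\Lambda^{-2}\ \ (i\in U),\qquad\Lambda^{-4}\le\sqrt d\,|\theta_i|\le1\ \ (i\in[P]\setminus U).$$

We show by induction that the following holds just before the Fit phase of cycle $r$.

> $(\mathsf I_r)$ The state is regular, and the frozen neurons are those of level at most $2r$. Their features are halfspaces which, with the constant, span exactly the functions of $z_{U_r}$. If $r<P$, the scout of level $2r+1$ is primed for $U_r$.

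At initialization, $(\mathsf I_0)$ holds with $U_0=\emptyset$. Assume $(\mathsf I_{r-1})$ and write $U=U_{r-1}$.

### B.1 Fit

**Lemma B.1.** *The state stays regular during Fit. With probability $1-O(\Lambda^{-2})$, the phase ends with $\|\bar f-f_U\|_\infty\le\Lambda\tau$.*

*Proof.* View $\mathcal E=\mathbb E\,L(\bar f,y)-\mathbb E\,L(f_U,y)$ as a function of the weights of the features. Its Hessian is at most $(K+1)(M+1)=1/\eta^a$.

As a function of $\bar f$, the risk is smooth and strongly convex, so $\mathcal E\asymp\|\bar f-f_U\|_{L^2}^2$. The map from weights to functions of $z_U$ is onto, and it is one of finitely many linear maps. Hence $\|\nabla\mathcal E\|_2^2\ge\mathcal E/C$.

Let $e_j=O(\tau)$ be the errors in Lemma A.2(i). Smoothness and $\kappa_j^2\le\kappa_j$ give

$$\mathcal E^+\le\mathcal E+\frac{\eta^a}2\sum_j\kappa_j\big(e_j^2-(\partial_j\mathcal E)^2\big).$$

So $\mathcal E$ grows by at most $O(\tau^2)$ per step, and $\bar f$ stays bounded. Averaging over $\kappa$ gives

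$$\mathbb E[\mathcal E^+\mid\text{past}]\le(1-1/C)\,\mathcal E+C\tau^2.$$

After $\lceil\Lambda^2\rceil$ steps, $\mathbb E\,\mathcal E=O(\tau^2)$. Markov's inequality finishes the proof. ∎

### B.2 Search

**Lemma B.2.** *Let $U\ne[P]$. With probability at least $1-1/(25P)-o(1)$, the scout of level $2r-1$ passes directly from dormant to frozen during Search. Its feature is a halfspace that depends on a coordinate outside $U$.*

*Proof.* Number the Search steps $t=0,1,\dots$. Count the last Fit step as $t=-1$, with $\gamma_{-1}=0$. For $t\ge0$ we have $\gamma_t=\gamma J^{\zeta_t}$.

While the scout is dormant, $\bar f$ is fixed and within $\Lambda\tau$ of $f_U$. So we may use $F(\theta)=\mathbb E[\rho_Ue^{\langle\theta,\bar z\rangle}]$ in Lemma A.2(iii), with errors $O(\Lambda\tau)$. Since $\gamma_t\Lambda\tau\le\Lambda d^{-1/2}/J$,

$$\gamma_t|G_{t,i}-Z\partial_iF(\theta_t)|\le\delta d^{-1/2},\qquad\|v_{t+1}\|_2\le(1+2\gamma_t|F(\theta_t)|)\|v_t\|_2+\delta. \tag{6}$$

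Expanding $\rho_U$ gives, for $i\in[P]$,

$$\partial_iF(\theta)=e^{\theta_0}\prod_{j\in[P]}\cosh\theta_j\sum_{S\in\mathcal S_U}\hat\rho_U(S)\prod_{j\in S\triangle\{i\}}\tanh\theta_j. \tag{7}$$

The same formula holds for $\partial_0F=F$, with $S$ in place of $S\triangle\{i\}$.

For $i\in[P]$, define the upper bound

$$m_{t+1,i}=|\theta_{t,i}|+\gamma_t|G_{t,i}|\ \ge\ |\theta_{t+1,i}|.$$

Write $m_t^S=\prod_{j\in S}m_{t,j}$ and

$$H_t=\max\{m_t^{S\setminus\{i\}}:S\in\mathcal S_U,\ i\in S\setminus U\}.$$

Call step $t$ *small* if $\gamma_tH_t\le\delta^2$, and *large* if $\gamma_tH_t\ge\delta^{-2}$. We show that a sequence of small steps is followed by a large one.

**Upper bounds.** Suppose all Search steps before $t$ are small. We claim that $\|\theta_t\|_\infty=O(1/\Lambda)$, that $\|v_t\|_2=O(\Lambda^{-3})$, and that

$$\Lambda^{-3}\le m_{t,i}\le1\ \ (i\in U),\qquad m_{t,i}\le\Lambda^2\delta^2\ \ (i\in[P]\setminus U), \tag{8}$$

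$$\max_{0\le i\le P}|\partial_iF(\theta_t)|\le CH_t,\qquad\max_{i\in\{0\}\cup U}|\partial_iF(\theta_t)|\le C\Lambda^5\delta^2H_t. \tag{9}$$

First, (8) implies (9). Each $S\in\mathcal S_U$ has an element outside $U$, so $m_t^S\le\Lambda^2\delta^2H_t$. Adding an index to $S$ does not increase this product. Removing an index in $U$ multiplies it by at most $\Lambda^3$. Removing an index outside $U$ leaves at most $H_t$. Now apply (7).

By (6) and (9), a small step has $\gamma_t|G_{t,i}|=O(\delta^2)$ for all $i$, and $\gamma_t|F|=O(\delta^2)$. The scout was primed, and there are at most $\lceil\Lambda\rceil$ steps. The claim follows by induction. In particular, the scout is still dormant.

**Lower bounds.** Except with probability $O(1/\Lambda)$, every $t$ preceded only by small steps satisfies

$$|\partial_iF(\theta_t)|\ge\delta\,m_t^{S\setminus\{i\}}\ \ (S\in\mathcal S_U,\ i\in S),\qquad|\theta_{t,i}|\ge\delta\,m_{t,i}\ \ (i\in[P]). \tag{10}$$

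To see this, consider step $t-1$, where $\Delta_i=\gamma_{t-1}G_{t-1,i}-\alpha\theta_{t-1,i}$. Either $\gamma_{t-1}=0$, or $\log\gamma_{t-1}$ has density at most $1$. So except with probability $O(\Lambda^{-2})$, the two terms do not nearly cancel:

$$|\Delta_i|\ge\Lambda^{-2}\max(\gamma_{t-1}|G_{t-1,i}|,\ \alpha|\theta_{t-1,i}|)\ge\tfrac12\Lambda^{-6}m_{t,i}\qquad(i\in[P]).$$

Condition on everything before the factors $\kappa$ of that step are drawn. The variables $X_i=\tanh(\theta_{t,i})/m_{t,i}$ are then independent, lie in $[-1,1]$, and have densities at most $5\Lambda^6$.

The sum in (7) is multilinear in $X$, with coefficients $\hat\rho_U(S)\,m_t^{S\triangle\{i\}}$. Apply Lemma A.4 with $\epsilon=\Lambda^{-8}$ to these sums and to each $X_i$. As $\delta=\Lambda^{-9P}$, we obtain (10) except with probability $O(\Lambda^{-2})$. A union bound over $t$ proves the claim.

**Some step is not small.** Suppose that all $\lceil\Lambda\rceil$ steps are small. Take $S$ from Lemma A.1(i), and let $\xi_t=\min_{i\in S\setminus U}m_{t,i}$. Priming gives $\xi_0\ge\delta d^{-1/2}$.

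For $i\in S\setminus U$, (8) gives $m_t^{S\setminus\{i\}}\ge\delta\xi_t^{k-1}$. By (6) and (10),

$$\xi_{t+1}\ge\gamma\delta^2\xi_t^{k-1}-\delta d^{-1/2}.$$

If $\xi_t\ge\delta d^{-1/2}$, then $\gamma\delta^2\xi_t^{k-2}\ge J^{3P}\delta^k\ge4$, and so $\xi_{t+1}\ge3\xi_t$. Hence $\xi_{\lceil\Lambda\rceil}\ge\delta\sqrt d$, which contradicts (8).

**The first such step is large.** Let $t$ be the first step with $\gamma H_t>\delta^2/J$. All earlier steps are small. The value $H_t$ is determined before $\zeta_t$ is drawn. So the probability that step $t$ is neither small nor large is at most

$$\frac{\log\delta^{-4}}{\log J}=\frac1{25P}.$$

Suppose that step $t$ is small. We show that step $t+1$ is then large.

Write $H_t=m_t^{S\setminus\{i\}}$. Since $H_t\le1/\gamma$, some $j\in S\setminus\{i\}$ has $m_{t,j}\le\gamma^{-1/P}\le J^{-3}$. By (8), $j\notin U$. By (6) and (10), $m_{t+1,i}\ge\delta^3/(2J)$, and $m_{t+1,i'}\ge\delta m_{t,i'}$ for every $i'$. Therefore

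$$\gamma H_{t+1}\ge\gamma\,m_{t+1}^{S\setminus\{j\}}\ge\frac{\delta^3}{2J}\cdot\delta^P\cdot\frac{\gamma H_t}{m_{t,j}}\ge\tfrac12\delta^{P+5}J\ge\delta^{-2}.$$

**The large step freezes the scout.** Now let $t$ be the large step, and $N=\|\Delta\|_\infty$. By (6) and (10),

$$N\ge\tfrac12\delta\gamma_tH_t\ge\frac1{2\delta}\ge\Lambda^4.$$

By (9), both $\gamma_t|F|$ and the $|\Delta_i|$ with $i\in\{0\}\cup U$ are at most $C\Lambda^5\delta N+1=O(N\Lambda^{-4})$. Then (6) gives $\|v_{t+1}\|_2=O(N\Lambda^{-3})$, so Lemma A.3 applies.

The indices in $\{0\}\cup U$ contribute $o(N/\Lambda)$ to the inner product in (4). Flipping all the $z_i$ with $i\notin U$ therefore changes its sign. So the feature depends on a coordinate outside $U$. ∎

### B.3 Shake

Let $h$ be the scout's feature, and let $\mathcal V$ be the span of all current features. Search ends with $\bar f=f_U+h+O(\Lambda\tau)$. For $f\in\mathcal V$ and $0\le i\le P$, define

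$$p_i(f)=-\mathbb E[g(f(z),z)z_i],\qquad U_r=\{i\in[P]:p_i\not\equiv0\text{ on }\mathcal V\}.$$

**Lemma B.3.** *Every current feature depends only on $z_{U_r}$, and $U_r\supsetneq U$. There is $\nu>0$, depending only on $\mu$, $L$ and $M_1,\dots,M_{r-1}$, such that with probability at least $1-1/(50P)$, Shake ends with*

$$\nu\le|p_i(\bar f)|\le1/\nu\ \ (i\in\{0\}\cup U_r),\qquad p_i(\bar f)=0\ \ (i\in[P]\setminus U_r). \tag{11}$$

*Proof.* Suppose a feature $h_j$ depends on $z_i$. By Lemma A.1(ii), the map $u\mapsto p_i(uh_j)$ has nonzero derivative at $0$, so $i\in U_r$. With $(\mathsf I_{r-1})$ and Lemma B.2, this proves the first sentence. Also $p_0\not\equiv0$, since $g'>0$.

Consider the two steps without errors, using the same factors $\kappa$:

$$f^{(0)}=f_U+h,\qquad f^{(n+1)}=f^{(n)}-\sum_j\kappa_j^{(n)}\,\mathbb E[g(f^{(n)},z)h_j]\,h_j.$$

These functions are bounded by a constant that depends only on $\mu$, $L$ and $M_1,\dots,M_{r-1}$. By Lemma A.2(i), the true iterates are within $O(\Lambda\tau)$ of them. In particular, the state stays regular.

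We claim that $f^{(2)}$ has a density on $\mathcal V$. Since $\mathbb E\,g(f_U,z)=0$ and $h\ge0$ is nonzero, we have $\mathbb E\,g(f^{(0)},z)>0$. So the first step shifts the output by an independent, continuously distributed constant.

For each nonzero feature $h_j$, the quantity $\mathbb E[g(f^{(1)},z)h_j]$ is strictly monotone in this shift. It is therefore almost surely nonzero. Given $f^{(1)}$, the second step is then the image of a uniform vector under a linear map onto $\mathcal V$. This proves the claim.

Each $p_i$ is analytic on $\mathcal V$. Hence $p_i(f^{(2)})\ne0$ almost surely, for $i\in\{0\}\cup U_r$. The law of $f^{(2)}$ is determined by $U$ and the list of features. Given $M_1,\dots,M_{r-1}$, there are finitely many possibilities, and they do not depend on $d$.

We can therefore choose one $\nu$ such that, in each case, all these $|p_i(f^{(2)})|$ lie in $[2\nu,1/(2\nu)]$ with probability at least $1-1/(50P)$. The first part of (11) follows for large $d$. The second part holds because $\bar f\in\mathcal V$. ∎

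### B.4 Copy

**Lemma B.4.** *Assume (11), and let $M_r$ be large enough in terms of $\nu$ and $P$. With probability at least $1-1/(50P)-o(1)$, the invariant $(\mathsf I_r)$ holds after Copy, and $\hat S=U_r$ at the end of the cycle.*

*Proof.* Write $p_i=p_i(\bar f)$, so that $\partial_iF(0)=p_i$ in Lemma A.2(iii). By (5) and $\tau\le\Lambda^{-3}d^{-1/2}$, the neurons of levels $2r$ and $2r+1$ have

$$G_i=Zp_i+O(\Lambda^{-3}d^{-1/2})\qquad(0\le i\le P). \tag{12}$$

**Level $2r$ freezes.** Its effective step is $D/\Lambda$. Thus $N\asymp D/\Lambda$ and $\|v^+\|_2=O(N\Lambda^{-3})$. By Lemma A.3, all these neurons freeze with probability $1-o(1)$. The error in (12) contributes $O(Nd^{-1/2})$, which is far below the margin in (4). So each new feature is

$$\mathbf 1\Big\{\sum_{i\in\{0\}\cup U_r}\kappa_ip_iz_i>0\Big\},$$

with independent factors $\kappa$ for different neurons.

**The new features span.** Put $\omega_i=\kappa_i|p_i|$ and $\varepsilon_i=-\mathrm{sign}(p_0p_i)$. Up to complement, the feature is

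$$\mathbf 1\Big\{\sum_{i\in U_r}\omega_i\varepsilon_iz_i>\omega_0\Big\}.$$

Fix a nonempty $A\subseteq U_r$ and let $\nu'=\nu/(2P)$. Suppose that

$$\omega_0-(|A|-1)\nu'\quad\text{and}\quad\omega_i-\nu'\mathbf 1\{i\in A\}\ \ (i\in U_r)$$

all lie in $(0,\nu'/(P+1))$. Then the indicator above equals the conjunction $\mathbf 1\{z_i=\varepsilon_i\text{ for all }i\in A\}$. By (11), this event has probability at least $(\nu\nu'/(P+1))^{P+1}$.

For large enough $M_r$, every nonempty $A$ occurs with probability at least $1-1/(50P)$. These conjunctions and the constant form a basis of the functions of $z_{U_r}$. All other features also lie in this space.

**The next scout is primed.** Its effective step is $1/\Lambda$. So $\|\theta^+\|_\infty=O(1/\Lambda)$ and $\|v^+\|_2=O(\Lambda^{-3})$.

For $i\in U_r$, (11) and (12) give $|\theta_i^+|\ge\kappa_i\nu/\Lambda-d^{-1/2}$. This is at least $\Lambda^{-2}$ with probability $1-o(1)$.

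For $i\in[P]\setminus U_r$, we have $p_i=0$. So $\theta_i^+$ is within $O(\Lambda^{-4}d^{-1/2})$ of its initial value, and the required bounds hold. This proves $(\mathsf I_r)$.

**Reading the support.** The following Fit phase keeps the state regular, so the neurons of level $2r$ stay frozen. By (4), each of them satisfies

$$\frac N{C\Lambda}\le\|(b,w)\|_\infty\le2N.$$

For $i\in[d]\setminus U_r$, we have $|w_i|=O(N\Lambda^{-3})$, so $i\notin\hat S$. For $i\in U_r$, some feature of level $2r$ depends on $z_i$. Then (4) forces $|w_i|\ge N/(2\Lambda)$ for that neuron, so $i\in\hat S$. ∎

### B.5 Completing the proof

Choose $M_1,\dots,M_P$ in this order, as Lemma B.4 requires. This is possible because the constant $\nu$ of cycle $r$ depends only on the earlier widths.

Each cycle strictly enlarges $U_r$, so $U_r=[P]$ for some $r\le P$. Since $\hat S=U_r$, training stops exactly at the end of that cycle. The total failure probability is at most

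$$P\Big(\frac1{25P}+\frac2{50P}\Big)+o(1)=0.08+o(1).$$

In a regular state, $\|f_{\mathsf{NN}}-\bar f\|_{L^2}=O(1/D)$. Lemma B.1 then gives (a) and (b).

There are $O(\Lambda^2)$ steps, each with $B=d^{k-1}\Lambda^{O(P^3)}$ samples, and each sample costs $O(d)$ operations. The gradient estimates entered only through (3), so the proof also covers valid responses at tolerance $\tau$. ∎

## C Proofs of Technical Results

**Proposition 4.3.** By minimality of $k_*$, there is $U\subsetneq[P]$ such that every detectable $S$ has either $S\subseteq U$ or $|S\setminus U|\ge k_*$. Fix $s$ on $U$ and choose its other values uniformly at random.

For a query $\phi\in L^2(\mathcal D_0)$ and a fixed $x$, let $\psi_S(x)=\mathbb E_{y,z}[\phi(y,x)\chi_S(z)]$. This vanishes unless $S$ is empty or detectable. Jensen's inequality gives $\|\psi_S\|_{L^2}\le\|\phi\|_{L^2(\mathcal D_0)}$. Expanding the conditional mean of $\phi(y,x)$ given $z$ shows that the true answer to the query is

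$$\sum_{S\subseteq[P]}\hat\psi_S(s(S)).$$

Call the sum over $S\subseteq U$ the *reference answer*. It does not depend on the random part of $s$. In every other nonzero term, $s(S)$ is uniform over at least $d^{k_*}/C$ sets. By Parseval's identity and Markov's inequality, the reference answer is invalid with probability at most $C/(\tau'^2d^{k_*})$.

Let the oracle give the reference answer whenever it is valid, and the true answer otherwise. Queries outside $L^2(\mathcal D_0)$ are answered by $0$. Suppose $q/\tau'^2<d^{k_*}/(4C)$. Then, with probability at least $3/4$, the run agrees with the run on reference answers. The output of the latter equals $S_*$ with probability $O(1/d)$. So for some $s$, the algorithm succeeds with probability less than $1/2$. ∎

**Corollary 4.4.** For each detectable $S$, choose functions $T_i$ that witness its detectability. For fixed $u$, the function $\ell'(u,\cdot)$ is bounded. By truncating, centering and rescaling, we may therefore assume $|T_i|\le1$. List all the chosen functions as $T^1,\dots,T^m$.

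Draw coefficients $\beta_{ia}$, for $i\in[d]$ and $a\in[m]$, independently and uniformly from a finite grid in $[0,1]$. In each sample, replace $x_i$ by an independent sign $\tilde x_i$ with conditional mean

$$\widetilde T_i(x_i)=\frac1m\sum_{a\in[m]}\beta_{ia}T^a(x_i).$$

Given $\beta$, the vector $\tilde x$ is uniform on the hypercube, and $(y,\tilde x)$ is a junta problem on $S_*$. Moreover,

$$\mathbb E\Big[\ell'(u,y)\prod_{i\in S}\tilde x_{s(i)}\Big]=\mathbb E\Big[\ell'(u,y)\prod_{i\in S}\widetilde T_{s(i)}(z_i)\Big].$$

If $S$ was not detectable, the right side vanishes for all $u$. If $S$ was detectable, then for a suitable $u$ it is a nonzero polynomial in $\beta$ of degree at most $P$. By the Schwartz–Zippel lemma, a grid of $100P2^P$ points preserves all detectable sets with probability at least $0.99$.

Only finitely many link distributions can arise. So one choice of $(\lambda,\bar c)$ and of the widths serves them all. By Appendix B.5, the total failure probability is at most $0.09+o(1)$.

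Finally, let $\ell'(u,y)=\tanh(u-y)$, and let $S$ be $\mathsf{SQ}$-detectable through functions $T_i$. Then

$$\pi(A)=\mathbb E\Big[\mathbf 1\{y\in A\}\prod_{i\in S}T_i(z_i)\Big]$$

is a nonzero finite signed measure. If $\int\tanh(u-y)\,\pi(\mathrm dy)$ vanished for all $u$, differentiating would give $\mathrm{sech}^2*\pi=0$. This is impossible, because the Fourier transform of $\mathrm{sech}^2$ has no zeros. So $S$ is detectable for $\ell$. The converse is immediate, and the two leap exponents agree. ∎
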